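# A sharp threshold for completing limited-angle data in phase-wrapped tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase contrast tomography measures the line integrals of a refractive decrement only modulo one wavelength. If such phase wrapping is excluded a priori, holograms from any open set of angles are known to determine a compactly supported object. We determine when a limited scan still determines the full scan if wrapping is allowed, within the projection and paraxial approximations. Suppose that two compactly supported refractive decrements differ by a function $f$ with $\liminf_{p\uparrow2}(2-p)\|f\|_{L^p}=0$. We show that if the holograms agree for a set of angles of positive measure, then they agree for all angles. This condition is sharp. We construct a compactly supported object with $\|f\|_{L^p}=O(1/(2-p))$ that is visible from a prescribed, arbitrarily short arc of directions and from the opposite arc, and exactly invisible from all others. Moreover, every smooth, even, compactly supported real sinogram is congruent modulo one to the Radon transform of a compactly supported function that lies in $L^p$ for all $p<2$. The objects exhibiting these anomalies are unbounded.

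## 1. Introduction

In propagation-based phase contrast tomography, a sample is rotated in a coherent X-ray beam and one near-field diffraction pattern, or hologram, is recorded for each angle. Reconstruction involves three inversions. The transmitted wave has to be recovered from its propagated intensity, its phase has to be unwrapped, and the Radon transform has to be inverted.

Jonas and Louis [10] proved uniqueness for the first step from two holograms. Maretzke [12] showed that one hologram suffices for compactly supported objects. Later work treats the stability of the linearized problem [14], finite detectors [13] and partial coherence [7]. Maretzke also deduced that holograms from an arbitrary open set of angles determine the object, which may be any compactly supported distribution, provided that all phase shifts lie in $[0,2\pi)$ [12, Corollary 3]. This hypothesis removes the second step.

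Less is known when wrapping is allowed. Beckmann, Bhandari and Krahmer [1] proved that the Radon transform modulo a constant is injective on integrable functions whose projections are continuous and vanish at infinity. Fannjiang [5] obtained unwrapping theorems for a discrete model. For compactly supported $L^2$ objects, the matter reduces to two standard facts: almost every projection lies in $H^{1/2}$ [15], and integer-valued $H^{1/2}$ functions are constant [2]. Just below $L^2$, uniqueness fails. The classical function
$$
f_r(x)=\pi^{-1}(r^2-|x|^2)^{-1/2}\,\mathbf 1_{|x|<r},\qquad x\in\mathbb R^2, \tag{1}
$$
has integral one along every line through the open disc (see [8]), and $\|f_r\|_p\asymp(2-p)^{-1/2}$ as $p\uparrow 2$.

The tomographic result of [12] combines two assertions: a limited scan determines the full scan, and the full scan determines the object. Example (1) limits only the second, since it is invisible from every direction. The first rests on the analytic dependence of the moments of the projections on the angle, and these moments cannot be read off from wrapped phases. To our knowledge, it has not been known how far the first assertion survives wrapping.

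Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $e_\theta=(\cos\theta,\sin\theta)$ and $R_\theta f(s)=\int_{x\cdot e_\theta=s}f$. For $f\in L^1(\mathbb R^2)$ the map $\theta\mapsto R_\theta f$ is continuous into $L^1(\mathbb R)$. Hence the set of *invisible directions*
$$
\Theta(f):=\{\theta\in\mathbb T:\ R_\theta f(s)\in\mathbb Z\text{ for almost every }s\}
$$
is closed. Our main result locates the threshold.

**Theorem 1.**

*(a) Let $f\in L^1(\mathbb R^2)$ be real and compactly supported, with*
$$
\liminf_{p\uparrow2}\,(2-p)\|f\|_p=0. \tag{2}
$$
*If $\Theta(f)$ has positive measure, then $\Theta(f)=\mathbb T$.*

*(b) For every $\theta_0\in(0,\pi/2)$ there is a real function $f$, supported in the closed unit disc, such that*
$$
\sup_{1\le p<2}(2-p)\|f\|_p<\infty\qquad\text{and}\qquad \mathbb T\setminus\Theta(f)=(-\theta_0,\theta_0)+\pi\mathbb Z .
$$

If no rate is imposed on $\|f\|_p$, the wrapped projections can be prescribed freely. Call $\phi$ *even* if $\phi(\theta+\pi,-s)=\phi(\theta,s)$.

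**Theorem 2.** *Let $\phi\in C_c^\infty(\mathbb T\times(-1,1))$ be real and even. Then there is a real $f\in\bigcap_{1\le p<2}L^p(\mathbb R^2)$, supported in the closed unit disc, such that for every $\theta$ the function $R_\theta f-\phi(\theta,\cdot)$ is integer-valued almost everywhere.*

In this class of objects, the Helgason–Ludwig moment conditions therefore place no restriction on smooth wrapped data. In particular, every closed $\pi$-periodic set of directions occurs as $\Theta(f)$. Theorem 2 resembles Falconer's "digital sundial" theorem [4], which prescribes the shadows of a set, but the proofs are unrelated.

Section 2 translates the theorems into statements about holograms. Section 3 collects the tools, and section 4 contains the proofs.

## 2. Physical problem

We use the model of [12] with plane wave illumination. The sample has refractive index $1-\delta+i\beta$, where $\delta,\beta\in L^1(\mathbb R^{m+1})$ are real and compactly supported and $\beta\ge0$. Points are written $(x,x')$, with $x\in\mathbb R^2$ in the plane of rotation and $x'\in\mathbb R^{m-1}$, and $R_\theta$ acts in $x$. At wavenumber $k$, the transmission function and the hologram at distance $d>0$ are
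$$
O_\theta=\exp\big(-ikR_\theta(\delta-i\beta)\big),\qquad I_\theta=|\mathcal D\,O_\theta|^2 ,
$$
where $\mathcal D=\exp(id\Delta/2k)$ is the Fresnel propagator on $\mathbb R^m$.

By [12, Corollary 2], a transmission function with $O_\theta-1$ compactly supported is determined by the restriction of $I_\theta$ to any nonempty open set. Two objects therefore have the same hologram at angle $\theta$, on one such set or everywhere, if and only if
$$
R_\theta\beta_1=R_\theta\beta_2\quad\text{and}\quad R_\theta f\in\mathbb Z\ \text{ a.e.},\qquad f:=\frac{k}{2\pi}(\delta_1-\delta_2). \tag{3}
$$
The following consequences are proved at the end of section 4.

**Corollary 3 (Completion of limited-angle holograms).**

*(a) Let two objects as above have the same holograms on a nonempty open set $U\subset\mathbb R^m$ for all angles in a set $V$ of positive measure. If $\delta_1-\delta_2$ satisfies (2), then $\beta_1=\beta_2$, and the holograms agree on $\mathbb R^m$ for every angle.*

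*(b) For every $\theta_0\in(0,\pi/2)$ there are two non-absorbing objects, with $\delta_j\ge0$ and $\|\delta_j\|_p=O(1/(2-p))$, whose holograms differ exactly for $\theta\in(-\theta_0,\theta_0)+\pi\mathbb Z$.*

**Corollary 4 (Prescribed holograms).** *Let $\phi\in C_c^\infty(\mathbb T\times(-1,1)\times\mathbb R^{m-1})$ be real and even in $(\theta,s)$. Then there is a non-absorbing, compactly supported object with real $\delta\in\bigcap_{1\le p<2}L^p$ such that $I_\theta=|\mathcal D\,e^{-2\pi i\phi(\theta,\cdot)}|^2$ for every $\theta$.*

Corollary 3(a) makes no assumption on the size of the phase shifts. In view of (1), its conclusion cannot be strengthened to $\delta_1=\delta_2$.

## 3. Mathematical preliminaries

We set $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, so that $\widehat{R_\theta f}(\sigma)=\hat f(\sigma e_\theta)$. The space of real trigonometric polynomials of degree at most $D$ is denoted by $\mathcal T_D$, and $\mathrm{Dir}_D(\alpha)=\sum_{|l|\le D}e^{il\alpha}$. The Chebyshev polynomials $U_l$ satisfy $U_{l-1}(\cos\alpha)\sin\alpha=\sin l\alpha$. Positive constants $c,C$ may change from line to line. We use Bernstein's inequality $\|\tau'\|_\infty\le D\|\tau\|_\infty$ for $\tau\in\mathcal T_D$, and two further known results.

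**Theorem 5 (Helgason–Ludwig, see [15, Section II.4]).** *Let $g\in C^\infty(\mathbb T\times\mathbb R)$ be even and vanish for $|s|\ge\rho$. Suppose that, for each $l\ge0$, the moment $\int g(\theta,s)s^l\,ds$ is a homogeneous polynomial of degree $l$ in $e_\theta$. Then $g=Rf$ for a smooth $f$ supported in $|x|\le\rho$.*

**Theorem 6 (Turán–Nazarov inequality [16]).** *There is an absolute constant $C$ such that $\sup_{\mathbb T}|\tau|\le(C/|V|)^{2D}\sup_V|\tau|$ for every complex trigonometric polynomial $\tau$ of degree at most $D$ and every $V\subset\mathbb T$ of positive measure.*

To detect integer values we use the exponential transform from Markov's moment problem [11]. For real $g\in L^1$ supported in $[-1,1]$ and for $|w|<1$, put
$$
E_g(w)=\exp\int\frac{2w\,g(s)\,ds}{1-2sw+w^2}=\exp\Big(2\sum_{l\ge1}w^l\int g\,U_{l-1}\,ds\Big). \tag{4}
$$
For a power series $a=\sum a_lw^l$, let $\mathsf T_n(a)=(a_{i-j})_{0\le i,j<n}$ be the associated lower triangular Toeplitz matrix. Then $\mathsf T_n(ab)=\mathsf T_n(a)\mathsf T_n(b)$. Define
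$$
A_n(g):=\mathsf T_n(E_g)-\mathsf T_n(E_g)^* .
$$
Part (ii) of the next lemma is a classical Bezoutian computation. Part (iii) is an elementary instance of the idea behind Szegő's distribution theorem [6].

**Lemma 7 (Integer values and rank).**

*(i) If $\|g\|_1,\|\tilde g\|_1\le M$, then $\|A_n(g)\|\le C_M2^n$ and $\|A_n(g)-A_n(\tilde g)\|\le C_M2^n\|g-\tilde g\|_1$.*

*(ii) If $g$ is an integer-valued step function, then the rank of $A_n(g)$ is at most $\operatorname{Var}g$, the total variation of $g$ on $\mathbb R$.*

*(iii) Let $g\in L^p$, $1<p<\infty$, be supported in $[-\frac12,\frac12]$. Suppose that for each $\varepsilon>0$ there are arbitrarily large $n$ for which at most $\varepsilon n$ singular values of $A_n(g)$ exceed $\varepsilon$. Then $g$ is integer-valued almost everywhere.*

*Proof.* (i) For $|w|\le\frac12$ the kernel in (4) is bounded by $4$. By Cauchy's estimates, $\|\mathsf T_n(a)\|\le2^n\sup_{|w|=1/2}|a|$. Both bounds follow.

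(ii) We have $\operatorname{Var}g=2\nu$ for an integer $\nu$, and $g$ is a sum of $\nu$ functions $\pm\mathbf 1_{(u,v)}$. Each contributes to $E_g$ a factor $\big((1-2uw+w^2)/(1-2vw+w^2)\big)^{\pm1}$. Hence $E_g=a/b$ for real palindromic polynomials $a,b$ of degree $2\nu$ with $a(0)=b(0)=1$. The matrix
$$
\mathsf T_n(b)A_n(g)\mathsf T_n(b)^*=\mathsf T_n(a)\mathsf T_n(b)^*-\mathsf T_n(b)\mathsf T_n(a)^* \tag{5}
$$
has the same rank as $A_n(g)$. Its $(i,j)$ entry is the coefficient of $w^iz^j$ in $(a(w)b(z)-b(w)a(z))/(1-wz)$. The numerator vanishes when $wz=1$. So the quotient is a polynomial of degree less than $2\nu$ in each variable, and the rank is at most $2\nu$.

(iii) Let $G\in L^p(\mathbb T)$ be the odd function equal to $g(\cos\alpha)$ on $(0,\pi)$. By (4), $\operatorname{Im}\log E_g$ is the Poisson integral of $\pi G$. By M. Riesz's theorem, $\log E_g$ lies in the Hardy space $H^p$. Let $b$ be an outer function with boundary modulus $\min(1,|E_g|^{-1})$, and let $a=bE_g$. Then $|a|,|b|\le1$ in the disc.

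Identity (5) holds for this pair. The matrix in (5) has norm at most $2$, and its singular values are at most those of $A_n(g)$. Its squared Hilbert–Schmidt norm is therefore at most $(4\varepsilon+\varepsilon^2)n$ for arbitrarily large $n$.

For fixed $l\ge0$, its $(j+l,j)$ entry is $\sum_{i=0}^j(a_{i+l}\bar b_i-b_{i+l}\bar a_i)$. This does not depend on $n$, and as $j\to\infty$ it tends to the $l$-th Fourier coefficient $c_l$ of $a\bar b-b\bar a$. Thus $|c_l|^2\le4\varepsilon+\varepsilon^2$ for every $\varepsilon$, so $c_l=0$ for all $l\ge0$. The purely imaginary function
$$
a\bar b-b\bar a=2i|b|^2|E_g|\sin\pi G
$$
consequently vanishes on the circle. Since $b$ and $E_g$ are nonzero almost everywhere, $G$ is integer-valued. ∎

**Lemma 8 (Approximation by step functions).** *Let $g\in L^1$ be integer-valued and supported in $[-\frac12,\frac12]$. For $0<h\le1$ put*
$$
\mu_h(g)=h^{-2}\int_0^h\|g(\cdot+v)-g\|_2^2\,dv .
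$$
*There is an integer-valued step function $\tilde g$, supported in $[-1,1]$, with $\operatorname{Var}\tilde g+h^{-1}\|g-\tilde g\|_1\le8\mu_h(g)$.*

*Proof.* Partition $\mathbb R$ into intervals of length $h/2$. On each, let $\tilde g$ be the value of $g$ at an independent, uniformly distributed point of that interval. The expectations of $\operatorname{Var}\tilde g$ and of $h^{-1}\|g-\tilde g\|_1$ are both at most $4h^{-2}\int_0^h\|g(\cdot+v)-g\|_1dv$. This is at most $4\mu_h(g)$, because $|j|\le j^2$ for integers $j$. ∎

The construction needs fast decreasing polynomials in the sense of Ivanov and Totik [9]. As we also need a lower bound, we include a proof.

**Lemma 9 (Fast decreasing polynomials).** *There are a continuous function $\zeta$ on $[-1,1]$ and, for each real $\lambda\ge0$, an even polynomial $Q_\lambda$ of degree at most $\lambda$, such that $Q_\lambda(0)=1$ and*
$$
c|y|^{3/2}\le\zeta(y)\le C|y|^{3/2},\qquad e^{-\lambda\zeta}\le Q_\lambda\le C(1+\lambda)e^{-\lambda\zeta}.
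$$
*If $Y\in\mathcal T_2$ and $|Y|\le1$, then $|(Q_\lambda\circ Y)'|\le4\lambda\,Q_\lambda\circ Y$.*

*Proof.* For $i\ge1$ and $M=9^i$, the formula
$$
q_i(\sin v)=\frac12+\frac12\Big(\frac{\sin Mv}{M\sin v}\Big)^2
$$
defines an even polynomial of degree less than $2M$. On $[-1,1]$ we have $\frac12\le q_i\le1$ and $1-q_i(y)\le C(My)^2$. Also $q_i(y)\le\frac58$ when $M|y|\ge2$. Set
$$
\zeta=-\sum_{i\ge1}27^{-i}\log q_i,\qquad Q_\lambda=\prod_{i\ge1}q_i^{\lfloor27^{-i}\lambda\rfloor}.
$$
The first $i$ with $9^i|y|\ge2$ gives the lower bound for $\zeta$. The upper bound follows from $\zeta\le C\sum_i27^{-i}\min(1,81^iy^2)$.

Next, $\deg Q_\lambda\le2\lambda\sum_i3^{-i}=\lambda$, and
$$
1\le Q_\lambda e^{\lambda\zeta}\le2^{\sum_i\min(1,27^{-i}\lambda)}\le C(1+\lambda).
$$
Finally, Bernstein's inequality and $q_i\ge\frac12$ bound the logarithmic derivative of $q_i\circ Y$ by $4\deg q_i$. Summing over the factors proves the last claim. ∎

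Fix a radial $\varphi\in C_c^\infty(\mathbb R^2)$ with $\varphi=1$ for $|\xi|\le1$ and $\varphi=0$ for $|\xi|\ge2$. For dyadic $\Lambda\ge1$, let $\Pi_\Lambda$ be the Fourier multiplier with symbol $\varphi(\xi/\Lambda)$, and put $\varphi_\Lambda(\xi)=\varphi(\xi/2\Lambda)-\varphi(\xi/\Lambda)$. The last lemma is a simple case of an estimate of Seeger, Sogge and Stein [19].

**Lemma 10 (Waves on a dyadic shell).** *For $a,\rho\in C^2(\mathbb T)$ with $\rho$ real, the function $\xi=\sigma e_\theta\mapsto\varphi_\Lambda(\xi)a(\theta)e^{-i\sigma\rho(\theta)}$, $\sigma>0$, has an inverse Fourier transform of $L^1$ norm at most $C\Lambda^{1/2}\|a\|_{C^2}$. The constant depends only on a bound for $\|\rho\|_{C^2}$.*

*Proof.* Use a smooth partition of unity into $O(\Lambda^{1/2})$ sectors of aperture $\Lambda^{-1/2}$. On one sector, take the $\xi_1$-axis along the bisector and write $\sigma\rho(\theta)=\xi_1h(\xi_2/\xi_1)$. Subtracting a linear function of $\xi$ from the phase only translates the inverse transform. We may therefore assume $h(0)=h'(0)=0$.

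The substitution $\xi=(\Lambda u,\Lambda^{1/2}v)$ does not change the $L^1$ norm in question. The phase becomes $u\,\Lambda h(\Lambda^{-1/2}v/u)$. Hence the rescaled piece is supported in a fixed compact set and has $C^2$ norm at most $C\|a\|_{C^2}$. Its Sobolev $H^2$ norm, which controls the $L^1$ norm of the inverse transform, obeys the same bound. ∎

## 4. Proof of the main results

We begin with the positive statement. For many invisible directions, the matrices $A_n(R_\theta f)$ are extremely close to low rank. Their minors are trigonometric polynomials, so this property spreads to all directions. The use of determinants to propagate fast rational approximation in a parameter is familiar from Sadullaev's work [17].

*Proof of Theorem 1(a).* Replacing $f$ by $\rho f(\rho\,\cdot)$, we may assume that $f$ is supported in $|x|\le\frac12$. Put $V=\Theta(f)$. Let $\frac32\le p<2$ and $t=1/(2-p)$.

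*Step 1: few jumps.* Plancherel's theorem and polar coordinates give
$$
\int_{\mathbb T}\mu_h(R_\theta f)\,d\theta\le C\int_{\mathbb R^2}|\hat f(\xi)|^2\min\big(h|\xi|,(h|\xi|)^{-1}\big)\,d\xi .
$$
Integrating with respect to $dh/h$, we obtain
$$
\int_{e^{-2t}}^{e^{-t}}\int_{\mathbb T}\mu_h(R_\theta f)\,d\theta\,\frac{dh}h\le C\int|\hat f(\xi)|^2\min\Big(1,\frac{e^{2t}}{|\xi|}\Big)d\xi\le C\|f\|_p^2 .
$$
The last step uses the Hölder and Hausdorff–Young inequalities. The exponent conjugate to $p'/2$ is $pt\ge3$, and the $L^{pt}$ norm of the weight is at most $(3\pi e^{4t})^{1/(pt)}\le C$. So there is $h\le e^{-t}$ with
$$
\int_{\mathbb T}\mu_h(R_\theta f)\,d\theta\le Ct\,\big((2-p)\|f\|_p\big)^2 .
$$

Fix $\varepsilon\in(0,\frac13)$. By (2), Chebyshev's inequality and Lemma 8, there are arbitrarily large $t$ and sets $V_t\subset V$, with $|V_t|\ge|V|/2$, that have the following property. For $\theta\in V_t$, the function $R_\theta f$ is within $te^{-t}$ in $L^1$ of an integer-valued step function of variation at most $\varepsilon^2t$.

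*Step 2: propagation.* Let $n=\lceil\varepsilon t\rceil$ and $r=2\lceil\varepsilon^2t\rceil$, so that $r\le3\varepsilon n$ for large $t$. Write $A(\theta)=A_n(R_\theta f)$, with singular values $s_1(\theta)\ge s_2(\theta)\ge\cdots$. For $\theta\in V_t$, Lemma 7(i) and (ii) give $s_1\le C2^n$ and $s_{r/2+1}\le C2^nte^{-t}$. The $r$-th exterior power thus satisfies
$$
\|\wedge^rA(\theta)\|=s_1\cdots s_r\le(C2^n)^r(te^{-t})^{r/2},\qquad\theta\in V_t .
$$

Since $\int R_\theta f\,U_{l-1}\,ds=\int f(x)U_{l-1}(x\cdot e_\theta)\,dx$, formula (4) shows that the $l$-th Taylor coefficient of $E_{R_\theta f}$ belongs to $\mathcal T_l$. Hence, for unit vectors $u,v\in\wedge^r\mathbb C^n$, the function $\langle\wedge^rA(\theta)u,v\rangle$ is a trigonometric polynomial of degree at most $nr$. Apply Theorem 6 to it and take the supremum over $u,v$. For every $\theta\in\mathbb T$, this gives
$$
s_r(\theta)\le\|\wedge^rA(\theta)\|^{1/r}\le C\,C_V^{\,n}\,t^{1/2}e^{-t/2},
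$$
where $C_V$ depends only on $|V|$.

If $\varepsilon\log C_V<\frac12$, the right side tends to zero as $t\to\infty$. Since $r\le3\varepsilon n$ and $\varepsilon$ is arbitrarily small, the hypothesis of Lemma 7(iii) holds for every $\theta$. Here $R_\theta f\in L^p$, because $f\in L^p$ has compact support. Therefore $\Theta(f)=\mathbb T$. ∎

We turn to the examples. It is convenient to put $s=\cos\alpha$ and work on $\mathbb T^2$. Call a real function $G(\theta,\alpha)$, continuous in $\theta$ with values in $L^1(\mathbb T)$, *consistent* if
$$
\int_{\mathbb T}G(\cdot,\alpha)\tau(\alpha)\,d\alpha\in\mathcal T_l\qquad\text{for all }l\ge1,\ \tau\in\mathcal T_l .
$$
Define its fold by $G^\flat(\theta,\cos\alpha)=G(\theta,\alpha)-G(\theta,-\alpha)$ for $0<\alpha<\pi$, and by $G^\flat=0$ for $|s|\ge1$. Define its sinogram by
$$
\mathcal SG(\theta,s)=G^\flat(\theta,s)+G^\flat(\theta+\pi,-s).
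$$

If $G$ is consistent, then $\mathcal SG$ is even and satisfies the moment conditions of Theorem 5. Indeed, $\int G^\flat U_{l-1}\,ds=\int G\sin l\alpha\,d\alpha$ lies in $\mathcal T_l$. Symmetrization retains only the frequencies with the parity of $l-1$, and these have modulus at most $l-1$. The claim follows because $s^l$ is a combination of $U_l,U_{l-2},\dots$.

We shall make a given function consistent by adding thin strips of height $\pm1$ and variable width. Encoding amplitudes by widths is the idea behind binary holograms [3]. The point here is to achieve an exact identity with very few strips of appreciable width.

Write $\mathbf 1[u,v]$ for $\mathbf 1_{(u,v)}$ if $u\le v$, and for $-\mathbf 1_{(v,u)}$ otherwise. For $n\ge0$ let $N_n=2^{n+3}$ and $\alpha_{n,j}=2\pi j/N_n$. The correction has the form
$$
K=\sum_{n\ge0}K_n,\qquad K_n(\theta,\cdot)=\sum_{j=1}^{N_n}\mathbf 1\big[\alpha_{n,j},\,\alpha_{n,j}+b_{n,j}(\theta)\big]. \tag{6}
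$$

**Lemma 11 (Integer correction).** *There is $\varepsilon_0>0$ with the following property. Let*
$$
W(\theta,\alpha)=\eta(\theta)+\gamma\,\zeta(Y(\alpha)),
$$
*where $\eta\ge0$ is continuous, $0\le\gamma\le\frac12$, $Y\in\mathcal T_2$ and $|Y|\le1$. Let $\Phi=\sum_{D\ge1}\Phi_D$, where each $\Phi_D$ is continuous and*
$$
\Phi_D(\cdot,\alpha)\in\mathcal T_D,\qquad|\Phi_D|\le a_De^{-DW},\qquad a_D\le\varepsilon_0D^{-10}.
$$
*Then there are $b_{n,j}\in\mathcal T_{2^{n+1}}$ such that $\Phi+K$ is consistent and*
$$
|b_{n,j}(\theta)|\le\tfrac14\,2^{-8n}\exp\big(-2^nW(\theta,\alpha_{n,j})\big). \tag{7}
$$
*If $a_D=O(D^{-A})$ for every $A$, then $\max_j\|b_{n,j}\|_\infty=O(2^{-An})$ for every $A$.*

By (7), the series (6) converges in $L^1(\mathbb T)$, uniformly in $\theta$. So $K(\theta,\cdot)$ is integer-valued almost everywhere for every $\theta$.

*Proof.* Let $\mathcal I_n=\{D\in\mathbb N:2^n\le D<2^{n+1}\}$.

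*Step 1: weighted sampling.* Fix $D\in\mathcal I_n$ and put $Q=Q_{\gamma D}\circ Y\in\mathcal T_D$. Since $N_n>4D$, every $\tau\in\mathcal T_D$ satisfies
$$
(\tau Q)(\alpha)=\frac1{N_n}\sum_j(\tau Q)(\alpha_{n,j})\,\mathrm{Dir}_{2D}(\alpha-\alpha_{n,j}). \tag{8}
$$
In particular, $\|\tau Q\|_\infty\le\sum_j|(\tau Q)(\alpha_{n,j})|$. From $\tau'Q=(\tau Q)'-\tau Q'$ and Lemma 9 we get $\|\tau'Q\|_\infty\le4D\|\tau Q\|_\infty$. Iterating gives
$$
|\tau^{(r)}(\alpha)|\le\frac{(4D)^r}{Q(\alpha)}\sum_jQ(\alpha_{n,j})|\tau(\alpha_{n,j})| .
$$
By the Hahn–Banach theorem and Lemma 9, there are real numbers $c^r_{D,j}(\alpha)$ such that
$$
\tau^{(r)}(\alpha)=\sum_jc^r_{D,j}(\alpha)\,\tau(\alpha_{n,j})\quad(\tau\in\mathcal T_D),\qquad|c^r_{D,j}(\alpha)|\le C(4D)^{r+1}e^{DW(\theta,\alpha)-DW(\theta,\alpha_{n,j})}. \tag{9}
$$
The exponent does not depend on $\theta$. For $r=0$ we take the continuous coefficients given by (8).

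*Step 2: recursion.* We seek $b_{n,j}=\sum_{D\in\mathcal I_n}u_{D,j}$ with $u_{D,j}\in\mathcal T_D$. Taylor's formula gives $\int_\alpha^{\alpha+b}\tau=\sum_{q\ge1}b^q\tau^{(q-1)}(\alpha)/q!$. Expanding the powers and collecting terms of equal total index yields
$$
\int(\Phi+K)\,\tau\,d\alpha=\sum_{D\ge1}F_D(\tau), \tag{10}
$$
where, for $D\in\mathcal I_n$,
$$
F_D(\tau)=\sum_ju_{D,j}\,\tau(\alpha_{n,j})+\int\Phi_D\,\tau\,d\alpha+\sum{}'\,\frac{u_{D_1,i}\cdots u_{D_q,i}}{q!}\,\tau^{(q-1)}(\alpha_{\nu,i}).
$$
The primed sum is finite. It runs over $q\ge2$, $\nu\ge0$, $1\le i\le N_\nu$, and $D_1,\dots,D_q\in\mathcal I_\nu$ with $D_1+\dots+D_q=D$. These conditions force
$$
2^{\nu+1}\le D<q\,2^{\nu+1}. \tag{11}
$$
Only indices smaller than $D$ occur in it, so we may define recursively
$$
u_{D,j}=-\int\Phi_D(\cdot,\alpha)\,c^0_{D,j}(\alpha)\,d\alpha-\sum{}'\,\frac{u_{D_1,i}\cdots u_{D_q,i}}{q!}\,c^{q-1}_{D,j}(\alpha_{\nu,i}). \tag{12}
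$$

Then $u_{D,j}$ and $F_D(\tau)$ lie in $\mathcal T_D$ as functions of $\theta$. By (9), $F_D(\tau)=0$ whenever $\tau\in\mathcal T_D$. For $\tau\in\mathcal T_l$, only the terms with $D<l$ therefore remain in (10), and $\Phi+K$ is consistent. The rearrangement leading to (10) is justified by absolute convergence, using $\|\tau^{(q-1)}\|_\infty\le l^{q-1}\|\tau\|_\infty$ and the bound $|u_{D,j}|\le D^{-9}$ proved next.

*Step 3: estimates.* For $D\in\mathcal I_n$ let
$$
B_D=\sup_{\theta,j}|u_{D,j}(\theta)|\,e^{DW(\theta,\alpha_{n,j})},\qquad B_n^*=\max_{D\in\mathcal I_n}B_D .
$$
The weights at $\alpha_{\nu,i}$ cancel exactly when (9) is inserted into (12). For given $\nu$ and $q$, the primed sum has at most $2^{\nu q}N_\nu$ terms, and (11) gives $(4D)^q/q!\le(8e\,2^\nu)^q$. Hence, with an absolute constant $C_1$,
$$
B_D\le CDa_D+\sum_{\nu,q}\rho_\nu^{\,q},\qquad\rho_\nu:=C_18^\nu B_\nu^*,
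$$
where the sum is over $q\ge2$ and $\nu$ satisfying (11).

Suppose that $\rho_\nu\le\frac12$ for these $\nu$, and that $B_{D'}\le\kappa D'^{-A}$ for all $D'<D$, where $A\ge9$. The sum over $q$ is at most $8\rho_\nu^2\,2^{-D/2^{\nu+1}}$. Therefore
$$
B_D\le CDa_D+C\kappa^2\sum_{2^{\nu+1}\le D}2^{-\nu(2A-6)}\,2^{-D/2^{\nu+1}}\le CDa_D+C_A\kappa^2D^{6-2A}. \tag{13}
$$

Take $A=9$. Choose $\kappa\le\frac14$ with $C_1\kappa\le\frac12$ and $C_A\kappa\le\frac12$, and then $\varepsilon_0$ with $C\varepsilon_0\le\kappa/2$. Induction on $D$ gives $B_D\le\kappa D^{-9}$ and $\rho_\nu\le\frac12$ throughout. Summing over $D\in\mathcal I_n$ proves (7).

If $a_D$ decreases faster than every power, (13) improves $B_D=O(D^{-A})$ to $B_D=O(D^{6-2A})$. Iterating from $A=9$ proves the last assertion. ∎

The next lemma passes from the sinogram to the object.

**Lemma 12 (Size of the object).** *Let $K$ be given by (6), with $b_{n,j}\in\mathcal T_{2^{n+1}}$ and $|b_{n,j}|\le\frac14 2^{-8n}$, and let $G_0+K$ be consistent. Suppose that $\mathcal SG_0$ is either smooth or a finite sum of terms $a(\theta)\mathbf 1[\rho_1(\theta),\rho_2(\theta)](s)$ with real $a,\rho_1,\rho_2\in C^2(\mathbb T)$. Then there is a real $f\in L^1$, supported in the closed unit disc, with $R_\theta f=\mathcal S(G_0+K)(\theta,\cdot)$ for every $\theta$. For dyadic $\Lambda\ge1$,*
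$$
\|f-\Pi_\Lambda f\|_1\le C\Lambda^{-1/4}, \tag{14}
$$
$$
\|\hat f\|_{L^2(\Lambda\le|\xi|\le2\Lambda)}\le C+C\sum_{n\ge0}Z_n(\Lambda)^{1/2},\qquad Z_n(\Lambda):=\sum_j\int_{\mathbb T}\min\big(1,\Lambda|b_{n,j}(\theta)|\big)\,d\theta. \tag{15}
$$

*Proof.* Let $g=\mathcal S(G_0+K)$. Define a real tempered distribution $f$ by $\hat f(\sigma e_\theta)=\int g(\theta,s)e^{-i\sigma s}ds$. This function is bounded and continuous. Convolving $g$ with smooth even approximate identities in $\theta$ and $s$ preserves evenness and the moment conditions. By Theorem 5 and dominated convergence of the Fourier transforms, $f$ is supported in the closed unit disc. In particular, $\Pi_1f$ is a Schwartz function.

The fold of $\mathbf 1[\alpha,\alpha+b]$ is $\mathbf 1[\cos(\alpha+b),\cos\alpha]$. Its Fourier transform in $s$ is
$$
\frac{e^{-i\sigma\cos(\alpha+b)}-e^{-i\sigma\cos\alpha}}{i\sigma}=\int_0^1b\,\sin(\alpha+vb)\,e^{-i\sigma\cos(\alpha+vb)}\,dv .
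$$
Apply Lemma 10 to both expressions. On the support of $\varphi_\Lambda$, the factor $1/\sigma$ acts as convolution with a function of $L^1$ norm $O(1/\Lambda)$. So one strip, together with its reflected copy, contributes at most
$$
C\min\big(\Lambda^{-1/2},\Lambda^{1/2}\|b\|_{C^2}\big)\le C\Lambda^{-1/4}\|b\|_{C^2}^{1/4}
$$
to $\|(\Pi_{2\Lambda}-\Pi_\Lambda)f\|_1$. Bernstein's inequality gives $\|b_{n,j}\|_{C^2}\le C2^{-6n}$, so these contributions are summable over $n$ and $j$.

The term $\mathcal SG_0$ contributes $O(\Lambda^{-1/2})$, by Lemma 10 or, in the smooth case, by the rapid decay of its Fourier transform and all its derivatives. Summing over dyadic scales proves $f\in L^1$ and (14). The identity for $R_\theta f$ follows by comparing Fourier transforms.

For (15), Plancherel's theorem gives, for any $h\in L^1(\mathbb R)$,
$$
\int_{\Lambda\le|\sigma|\le2\Lambda}|\hat h(\sigma)|^2|\sigma|\,d\sigma\le C\Lambda\,\|h(\cdot+1/\Lambda)-h\|_2^2 .
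$$
Take $h=K_n^\flat(\theta,\cdot)$. The arcs in $K_n$ are disjoint, so $|h|\le2$. Each folded arc is a signed interval of length at most $|b_{n,j}(\theta)|$. Thus
$$
\|h(\cdot+1/\Lambda)-h\|_2^2\le4\|h(\cdot+1/\Lambda)-h\|_1\le8\sum_j\min\big(1/\Lambda,|b_{n,j}(\theta)|\big).
$$
Integrate in $\theta$ and use the triangle inequality in $n$. The Fourier transform of $\mathcal SG_0$ is $O(1/|\sigma|)$, which accounts for the first constant in (15). ∎

Below we use the interpolation inequality
$$
\|u\|_p\le\|u\|_1^{\vartheta}\|u\|_2^{1-\vartheta},\qquad\vartheta=(2-p)/p. \tag{16}
$$

*Proof of Theorem 2.* Let $M$ be a positive integer. Put $\Phi(\theta,\alpha)=\phi(\theta,\cos\alpha)/2M$ for $0\le\alpha\le\pi$, and $\Phi=0$ for $-\pi\le\alpha\le0$. Then $\Phi$ is smooth and $\mathcal S\Phi=\phi/M$.

Let $\Phi_D$ consist of the frequencies $\pm D$ in $\theta$, with the constant term included in $\Phi_1$. For large $M$, Lemma 11 applies with $W=0$ and rapidly decreasing $a_D$. Lemma 12 then gives $f_0$ with $Rf_0=\phi/M+\mathcal SK$. Hence $f=Mf_0$ has the required projections.

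For $0<\varepsilon<1$ we have $\min(1,\Lambda|b|)\le(\Lambda|b|)^\varepsilon$. By (15) and the rapid decrease of the widths, $\|(\Pi_{2\Lambda}-\Pi_\Lambda)f\|_2\le C_\varepsilon\Lambda^\varepsilon$. By (14) and (16), the $L^p$ norm of this piece is $O(\Lambda^{\varepsilon-\vartheta/4})$. This is summable over dyadic $\Lambda$ once $\varepsilon<\vartheta/4$. ∎

To reach the critical rate, we choose a visible region in the sinogram that narrows to finitely many points at the ends of the arc. The weight $W$ then keeps the wide strips of high generations close to those points.

*Proof of Theorem 1(b).*

*Step 1: the visible part.* Put
$$
y(\theta)=\tfrac12(\cos\theta-\cos\theta_0),\qquad Y(\alpha)=y(2\alpha),\qquad\chi(\theta)=\max(y(\theta),0)^{24},
$$
$$
\psi(\theta,\alpha)=\operatorname{sgn}(\sin2\alpha)\,\big(\mathbf 1_{Y(\alpha)<y(\theta)}-\mathbf 1_{Y(\alpha)<0}\big).
$$
Then $|\psi|\le1$, and $\psi$ vanishes unless $|Y(\alpha)|\le|y(\theta)|$. It is odd and $\pi$-periodic in $\alpha$. For $|\theta|\le\pi$ it equals $\mathbf 1[|\theta|/2,\theta_0/2]$ almost everywhere on $(0,\pi/2)$. Its Fourier series is therefore
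$$
\psi(\theta,\alpha)=\frac2\pi\sum_{l\ge1}\frac{\cos l\theta-\cos l\theta_0}{l}\,\sin2l\alpha. \tag{17}
$$

For $|\theta|<\theta_0$ we have, for almost every $s$,
$$
\mathcal S(\chi\psi)(\theta,s)=2\chi(\theta)\operatorname{sgn}(s)\,\mathbf 1_{\cos(\theta_0/2)<|s|<\cos(\theta/2)}. \tag{18}
$$
On the opposite arc, $\mathcal S(\chi\psi)$ is determined by evenness. For all other angles it vanishes. It has the form required in Lemma 12, since the endpoints can be extended smoothly outside the support of $\chi$.

*Step 2: decomposition.* We approximate $\chi$ in the manner of Saff and Totik [18]. Let $H_\lambda(v)=\int_{-1}^vQ_\lambda\big/\int_{-1}^1Q_\lambda$. For $\lambda\ge1$, Lemma 9 bounds the denominator below by $c\lambda^{-2/3}$ and gives
$$
|H_\lambda(v)-\mathbf 1_{v>0}|\le C\lambda^2e^{-c\lambda|v|^{3/2}},\qquad|v|\le1.
$$
Multiplication by $v^{24}$ gains a factor $\lambda^{-16}$, at the cost of halving $c$.

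For dyadic $L\ge64$, the function $X_L=y^{24}H_{L/2}(y)$ lies in $\mathcal T_L$. Set $\chi_{64}=X_{64}$ and $\chi_L=X_L-X_{L/2}$ for $L>64$. Then
$$
\chi=\sum_L\chi_L,\qquad\chi_L\in\mathcal T_L,\qquad|\chi_L|\le CL^{-14}e^{-cL|y|^{3/2}}. \tag{19}
$$

Next let
$$
J_L(\alpha)=\frac1{2\pi}\,Q_L\big(\sin(\alpha/2)\big)\,\mathrm{Dir}_{3L}(\alpha).
$$
Since $Q_L$ is even, $J_L\in\mathcal T_{4L}$. Since $Q_L(0)=1$, we have $\int J_Le^{-il\alpha}d\alpha=1$ for $|l|\le2L$. Also $|J_L(\alpha)|\le CL^2e^{-cL|\alpha|^{3/2}}$ for $|\alpha|\le\pi$. With $*$ denoting convolution in $\alpha$, write
$$
\chi\psi=\sum_L\chi_L\,(\psi-J_L*\psi)+\sum_L\chi_L\,(J_L*\psi). \tag{20}
$$
Both series converge uniformly.

The first series is consistent. Indeed, its $L$-th term contains only those terms of (17) with $l>L$, and the coefficient of $\sin2l\alpha$ has degree at most $L+l<2l$ in $\theta$.

The $L$-th term of the second series has degree at most $3L$ in $\theta$. If $\psi(\theta,\alpha-v)\ne0$, then $|Y(\alpha)|\le|y(\theta)|+|v|$. Combining this with (19) and the bound for $J_L$ gives
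$$
|\chi_L\,(J_L*\psi)|\le CL^{-12}\exp\big(-cL\,(|y(\theta)|^{3/2}+|Y(\alpha)|^{3/2})\big).
$$

Put $\Phi_{3L}=\varepsilon\chi_L(J_L*\psi)$, and $\Phi_D=0$ for all other $D$. For small $\varepsilon,\gamma\in(0,\frac12)$, Lemma 11 applies with $W=\gamma\zeta(y(\theta))+\gamma\zeta(Y(\alpha))$. It gives $K$ such that, by (20), $\varepsilon\chi\psi+K$ is consistent.

Let $f$ be the function provided by Lemma 12. Then $R_\theta f\equiv\varepsilon\mathcal S(\chi\psi)(\theta,\cdot)$ modulo one. Since $0<2\varepsilon\chi<1$ for $|\theta|<\theta_0$, formula (18) shows that $\Theta(f)$ is as claimed.

*Step 3: counting wide strips.* Let $t=1+\log\Lambda$ and $N=2^n$. By (7), we have $\Lambda|b_{n,j}(\theta)|\le N^{-8}$ unless
$$
|y(\theta)|\le C(t/N)^{2/3}\qquad\text{and}\qquad|Y(\alpha_{n,j})|\le C(t/N)^{2/3}.
$$
The zeros of $y$ and $Y$ are simple. So the first condition holds on a set of measure at most $C(t/N)^{2/3}$. The second holds for at most $C+CN(t/N)^{2/3}\le CN(t/N)^{2/3}$ indices $j$. Together with the trivial bound $Z_n\le CN$, this gives
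$$
Z_n(\Lambda)\le C\min\big(N,\ t^{4/3}N^{-1/3}\big).
$$
Splitting the dyadic sum at $N=t$ yields $\sum_nZ_n(\Lambda)^{1/2}\le Ct^{1/2}$. Squaring (15) and summing over the shells, we obtain
$$
\|\Pi_\Lambda f\|_2\le C(1+\log\Lambda). \tag{21}
$$

*Step 4: the $L^p$ norm.* Let $1\le p<2$, $\ell=\lceil1/\vartheta\rceil$ and $\Lambda_i=2^{i\ell}$. By (14), (16) and (21),
$$
\|(\Pi_{\Lambda_{i+1}}-\Pi_{\Lambda_i})f\|_p\le C\,2^{-i/4}(i+1)\,\ell ,
$$
with $C$ independent of $p$. Summing over $i\ge0$ and adding $\Pi_1f$ gives $\|f\|_p\le C\ell\le C/(2-p)$. ∎

It remains to return to the imaging problem.

*Proof of Corollary 3.* (a) By (3), the Fourier transform of $\beta_1-\beta_2$ vanishes on a set of positive measure. It is real-analytic, so $\beta_1=\beta_2$.

Let $f$ be as in (3). By Fubini's theorem, $\Theta(f(\cdot,x'))$ has positive measure for almost every $x'$. Compact support gives $\int\|f(\cdot,x')\|_p\,dx'\le C\|f\|_p$. By Fatou's lemma along a sequence realizing (2), almost every slice satisfies (2). Theorem 1(a), applied to these slices, gives (3) for every angle.

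(b) Let $f_\pm$ be the positive and negative parts of the function from Theorem 1(b). Take $\delta_{1,2}=(2\pi/k)f_\pm(x)\mathbf 1_{|x'|\le1}$ and apply (3). ∎

*Proof of Corollary 4.* Apply the proof of Theorem 2 to each slice $\phi(\cdot,\cdot,x')$, with the same $M$ and the same coefficients (9). All bounds are uniform in $x'$, and a vanishing slice gives $f(\cdot,x')=0$. By (12), the widths depend continuously on $x'$. So the functions $\Pi_\Lambda f(x,x')$ are jointly continuous, and by (14) they converge in $L^1(\mathbb R^{m+1})$. Their limit $f$ is compactly supported and lies in every $L^p$ with $1\le p<2$. Take $\delta=2\pi f/k$. ∎

## 5. Conclusions

We have determined how far the limited-angle part of [12, Corollary 3] extends, in terms of the growth of $L^p$ norms, once the restriction on the phase shifts is dropped. For compactly supported objects with $\|\delta\|_p=o(1/(2-p))$, any set of angles of positive measure carries the same information as a full rotation. This remains true well beyond the rate $(2-p)^{-1/2}$, at which example (1) destroys uniqueness of the object.

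The statement fails when $o$ is replaced by $O$. At that rate, an object can leave the beam unchanged for all directions outside an arbitrarily short arc and its opposite, and be visible throughout both. Among objects that merely lie in every $L^p$ with $p<2$, any smooth, even, compactly supported family of phase images can occur.

The anomalous objects are unbounded. They mark the limits of the mathematical model and are not proposed as realistic specimens. Theorem 1(a) concerns exact data, and we have not derived a stability estimate for the continuation from a limited scan to a full one.
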